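\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\bu{\mathbf{u}}
\def\bp{\mathbf{p}}
\def\bq{\mathbf{q}}
\def\bw{\mathbf{w}}
\def\bc{\mathbf{c}}
\def\bt{\mathbf{t}}
\def\bd{\mathbf{d}}
\def\td{\tilde{\mathbf{d}}}
\def\xb{\bar{\mathbf{x}}}
\def\one{\mathbf{1}}
\def\ind{\mathbb{I}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\F{\mathcal{F}}
\def\V{\mathcal{V}}
\def\proj{\mathrm{\Pi}}
\def\dist{\mathrm{Dist}}
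\def\diam{\operatorname{diam}}
\allowdisplaybreaks

\begin{document}

\title{Convergence of Projected Subgradient Iterates for\\ Exact Penalized Cardinality-Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Exact penalization reduces a cardinality-constrained problem with convex data to the minimization of a nonsmooth convex function over sparse vectors. The general bounds known for the projected subgradient method on this problem contain a nonvanishing term, and they leave open whether the iterates converge. We prove that bounded iterates converge almost surely, for every convex objective, every nonsummable and square-summable stepsize sequence, and exact or stochastic subgradients. The theorem holds on any finite union of closed convex sets. It needs no restricted strong convexity, smoothness, definability or constraint qualification. We also give rates of convergence to the limit. The limit can be nonstationary even under bounded noise, whereas with Gaussian noise and standard stepsizes it is a strict local minimizer for almost every linear perturbation of the objective.
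\end{abstract}

\section{Introduction}

This paper concerns the cardinality-constrained problem
\begin{equation}\label{P}
\min_{\x\in\R^n}~F(\x)\quad\mathrm{s.t.}\quad \x\in S:=\{\x\in\R^n\mid\|\x\|_0\le s\},
\end{equation}
where $F:\R^n\to\R$ is convex, $\|\x\|_0$ counts the nonzero entries of $\x$, and $1\le s<n$. Our motivating case is the exact penalty
\[
F_\tau(\x)=f(\x)+\tau\big(\|g^+(\x)\|_1+\|h(\x)\|_1\big)
\]
studied by Pan, Xie, Xiu and Tao \cite{PXXT}, which is convex when $f$ and the $g_i$ are convex and $h$ is affine. Sparse least squares, sparse least absolute deviations and one-bit compressive sensing \cite{LLS} also have the form \eqref{P}. The projected subgradient method (PSM) takes a subgradient step of size $\alpha_k$ and keeps the $s$ entries of largest magnitude. Its stochastic variant (SPSM) uses an unbiased estimate of the subgradient.

\subsection{Literature review}

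The classical stepsize rule is
\begin{equation}\label{steps}
\alpha_k>0,\qquad \sum_{k}\alpha_k=\infty,\qquad \sum_k\alpha_k^2<\infty.
\end{equation}
For a solvable problem with a \emph{convex} feasible set, this rule makes the iterates converge, because their distance to each solution decreases up to summable errors \cite{CL,AIS}. Projection onto $S$ destroys this property. Three lines of work address the difficulty.

\begin{itemize}
\item \textit{The first line} compares the iterates with a global minimizer $\x^*$. For an $L$-Lipschitz objective, Liu, Li and Shen \cite{LLS} bounded the best objective value up to the error $L\|\x^*\|$, and the constants were improved in \cite{PXXT}. The accompanying bound on $\|\x^{k+1}-\x^*\|^2$ contains $2L\|\x^*\|\sum_{i\le k}\alpha_i$, which diverges under \eqref{steps} unless $\x^*=0$. Convergence of the iterates is treated in \cite[Theorem 4.2]{PXXT} only for a Polyak-type rule whose target value is at least $F(\x^*)+L\|\x^*\|$.

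\item \textit{The second line} uses contraction or descent. Stochastic hard thresholding was analyzed in \cite{NNW,ZYF} under restricted strong convexity and smoothness. Damadi and Shen \cite{DS} removed restricted strong convexity and proved convergence of the objective values, for smooth objectives and sufficiently large mini-batches. Tam \cite{Tam} proved local convergence of iterations built from finite unions of nonexpansive maps near strong fixed points.

\item \textit{The third line} uses tame geometry. For definable data, cluster points of the stochastic subgradient method are Clarke critical \cite{DDKL}. Lai and Song \cite{LS} proved that bounded unconstrained subgradient sequences converge for stepsizes of order $1/k$, when the objective is definable in a polynomially bounded structure. For general Lipschitz objectives they need not converge \cite{RZ}. Without Clarke regularity, nonminimizing points can attract the unconstrained method under bounded noise \cite{LH,JLi}. Avoidance of such points under Gaussian noise is studied in \cite{Sch,LH}. A convex function, however, need not be definable.
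\end{itemize}

\textit{The exact penalty theorem of \cite{PXXT} is about local minimizers, while the bounds for the algorithms are about distance from global optimality. We therefore ask: under \eqref{steps}, do the iterates of PSM and SPSM converge at all, and is the limit a local minimizer?}

\subsection{Contributions}

We answer both parts of the question.
\begin{itemize}
\item[(1)] Bounded iterates of PSM and SPSM converge almost surely to a point $\xb$ that minimizes $F$ on its own support (Theorem \ref{main} and Corollary \ref{cor}). The convergence theorem holds with $S$ replaced by any finite union of closed convex sets, however these sets intersect. To our knowledge, it is new even for single-sample stochastic hard thresholding on least squares with an arbitrary design.
\item[(2)] For nonincreasing stepsizes, $F(\x^k)\ge F(\xb)-O(\alpha_k)$ almost surely, even when $\xb$ is not a local minimizer. This yields rates for strongly convex objectives (Theorem \ref{rates}).
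\item[(3)] On a quadratic problem with one exactly penalized linear constraint, PSM and SPSM with bounded noise can converge to a nonstationary point (Example \ref{trap}). With Gaussian noise, the limit is generically a strict local minimizer (Lemma \ref{generic} and Theorem \ref{local}).
\end{itemize}
Table \ref{tab} compares these results with \cite{PXXT}. Our estimates are asymptotic, and we do not claim that $\xb$ is globally optimal.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.7}
\caption{Comparison with \cite{PXXT}. The right column holds almost surely on bounded trajectories, and $\Gamma$ is the support of $\xb$. The first two rows concern PSM. In the last row, $F$ is $\sigma$-strongly convex and $M_1,M_2$ bound the first two moments of the stochastic subgradients.}\label{tab}
\begin{tabular}{|c|c|}
\hline
Results of \cite{PXXT} & This paper\\ \hline\hline
$\|\x^{k+1}-\x^*\|^2\le O(1)+2L\|\x^*\|\sum_{i\le k}\alpha_i$ & $\x^k\to\xb$,\quad $\sum_k\alpha_k|F(\x^k)-F(\xb)|<\infty$\\ \hline
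$\inf_k F(\x^k)-F(\x^*)\le L\|\x^*\|$ & $\lim_kF(\x^k)-F(\x^*)\le L\|\x^*_{\overline{\Gamma}}\|$\\ \hline
$\E\|\x^{k+1}-\x^*\|^2\le\frac{4M_2}{\sigma^2(k+1)}+\frac{2M_1\|\x^*\|}{\sigma}$ & $\|\x^k-\xb\|^2=o(k^{-\lambda})$ for all $\lambda<1$\\ \hline
\end{tabular}
\end{table}

The obstacle is that a cluster point need not be a local minimizer. The objective values could then approach their limit slowly from below while the iterates drift. We exclude this by an exact penalty alternative for each family of convex pieces. Either the objective plus a distance penalty stays above the limiting level, and then iterates below that level cannot be close to all those pieces. Or it falls below the level, and then convexity supplies a descent direction of uniform slope.

\subsection{Organization}

Section \ref{S2} fixes the setting and proves a projection inequality. Section \ref{S3} turns the above alternative into a scalar descent estimate. Section \ref{S4} contains the convergence theorems, and Section \ref{S5} closes with open questions.

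\section{Preliminaries}\label{S2}

\subsection{Notations}

As in \cite{PXXT}, $\Gamma(\x)$ is the support of $\x$, $\overline J$ is the complement of an index set $J$, and $S_J:=\{\x\mid\Gamma(\x)\subseteq J\}$. The vector $\x_J$ is the projection of $\x$ onto $S_J$. We write $B(\x,r)$ for a closed ball, $t^+:=\max\{t,0\}$, and $\ind$ for the indicator of an event.

Throughout, $X=P_1\cup\dots\cup P_N$ is a union of nonempty closed convex subsets of $\R^n$, called pieces. For $X=S$, the pieces are the $S_J$ with $|J|=s$. The letter $A$ always denotes a nonempty subset of $\{1,\dots,N\}$, and
\[
\rho_A(\bu):=\max_{j\in A}\dist(\bu,P_j).
\]
For $\bp\in X$, let $A(\bp):=\{j\mid\bp\in P_j\}$ and $r(\bp):=\min\{1,\frac12\min_{j\notin A(\bp)}\dist(\bp,P_j)\}>0$.

\subsection{The method}

Starting from $\x^1\in X$ and breaking ties arbitrarily, SPSM computes
\begin{equation}\label{method}
\z^k=\x^k-\alpha_k\td^k,\qquad \x^{k+1}\in\proj_X(\z^k).
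\end{equation}
Let $\{\F_k\}$ be a filtration for which $\x^k$ is $\F_k$-measurable and $\td^k$ is $\F_{k+1}$-measurable. Write $\E_k$ and $\Prob_k$ for conditioning on $\F_k$. The following assumption is in force everywhere.

\begin{ass}\label{A1}
The function $F:\R^n\to\R$ is convex, and the stepsizes are deterministic and satisfy \eqref{steps}. For some nondecreasing $M:[0,\infty)\to[0,\infty)$,
\[
\bd^k:=\E_k\td^k\in\partial F(\x^k),\qquad \E_k\|\td^k\|^2\le M(\|\x^k\|).
\]
\end{ass}

PSM is the deterministic case $\td^k=\bd^k$. There the moment bound is automatic, since $F$ is locally Lipschitz.

\subsection{Basic inequalities}

\begin{lemma}[Robbins and Siegmund \cite{RS}]\label{RS}
Let $V_k,a_k,b_k,c_k\ge0$ be $\F_k$-measurable, with $\E_kV_{k+1}\le(1+a_k)V_k-b_k+c_k$ and $\sum_k(a_k+c_k)<\infty$. Then, almost surely, $V_k$ has a finite limit and $\sum_kb_k<\infty$.
\end{lemma}

We also use two theorems of L\'evy \cite{Wil}. His zero-one law says that $\Prob_k(E)\to\ind_E$ almost surely for $E\in\sigma(\bigcup_k\F_k)$. His conditional Borel--Cantelli lemma says that events $E_k\in\F_{k+1}$ occur infinitely often almost surely on $\{\sum_k\Prob_k(E_k)=\infty\}$.

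\begin{definition}
A pair $(\bu,A)$ is compatible with $\x$ if $\dist(\bu,P_j)\le2\,\dist(\x,P_j)$ for all $j\notin A$.
\end{definition}

For $\bp\in X$, the pair $(\bp,A(\bp))$ is compatible with every point of $B(\bp,r(\bp))$, and $\rho_{A(\bp)}(\bp)=0$. The next lemma localizes the one-step estimate of \cite{LLS,PXXT}, with $\rho_A(\bu)$ in place of $\|\x^*\|$.

\begin{lemma}\label{projlem}
We have $\|\x^{k+1}-\x^k\|\le2\alpha_k\|\td^k\|$. If $(\bu,A)$ is compatible with $\x^k$, or if $\x^{k+1}\in\bigcup_{j\in A}P_j$, then
\begin{equation}\label{onestep}
\|\x^{k+1}-\bu\|^2\le\|\x^k-\bu\|^2-2\alpha_k\langle\td^k,\x^k-\bu\rangle+2\alpha_k\|\td^k\|\rho_A(\bu)+9\alpha_k^2\|\td^k\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Since $\x^k\in X$, we have $\|\x^{k+1}-\z^k\|\le\alpha_k\|\td^k\|$, which gives the first claim. Choose $j$ with $\x^{k+1}\in P_j$, taking $j\in A$ if possible. Then $\x^{k+1}=\proj_{P_j}(\z^k)$, so $\langle\z^k-\x^{k+1},\proj_{P_j}(\bu)-\x^{k+1}\rangle\le0$. Hence
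\[
\|\x^{k+1}-\bu\|^2\le\|\z^k-\bu\|^2+2\langle\z^k-\x^{k+1},\bu-\x^{k+1}\rangle\le\|\z^k-\bu\|^2+2\alpha_k\|\td^k\|\dist(\bu,P_j).
\]
If $j\in A$, then $\dist(\bu,P_j)\le\rho_A(\bu)$. Otherwise compatibility gives $\dist(\bu,P_j)\le2\|\x^k-\x^{k+1}\|\le4\alpha_k\|\td^k\|$. Expanding $\|\z^k-\bu\|^2$ proves \eqref{onestep}.
\end{proof}

\section{Exact penalties and descent}\label{S3}

\subsection{Penalized values}

Fix a closed ball $K$ of positive radius. Fix $L\ge1$ such that $F$ is $L$-Lipschitz on $K$ and $\E_k\|\td^k\|^2\le L^2$ whenever $\x^k\in K$. Define the convex functions and the finite set
\[
F_A:=F+L\rho_A,\qquad \V:=\Big\{\min_KF_A\ \Big|\ \emptyset\ne A\subseteq\{1,\dots,N\}\Big\}.
\]

\begin{definition}
A band is a nonempty bounded interval $(a,b)$ with $[a,b)\cap\V=\emptyset$. Relative to a band, $A$ is low if $\min_KF_A<a$ and high if $\min_KF_A\ge b$.
\end{definition}

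Every $A$ is low or high, and every real number is the upper endpoint of some band. Given a band, put $\omega(t):=(\min\{t-a,b-t\})^+$ and choose $\delta\in(0,1]$ such that
\begin{equation}\label{delta}
a-\min_KF_A\ge4\delta\diam K\qquad\text{for every low }A.
\end{equation}

\begin{definition}
A shift is a $\delta$-Lipschitz function $\ell:K\to[0,\infty)$ such that $F_A-\ell\ge b$ on $K$ for every high $A$.
\end{definition}

The function $\ell=0$ is always a shift, and it is the only one needed before Theorem \ref{local}. Given a shift, let $H$ be a $2L$-Lipschitz extension of $F-\ell$ from $K$ to $\R^n$.

\subsection{Descent estimates}

The values $H(\x^k)$ need not decrease in expectation. We construct a nearby scalar process that does, except close to the ends of the band. It can be viewed as a lazily updated Moreau envelope. The use of such envelopes as potentials for subgradient methods comes from \cite{DD}.

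\begin{lemma}\label{key}
Fix a band and a shift. There are a constant $C$, $\F_k$-measurable variables $Z_k$ and $\F_{k+1}$-measurable variables $\Delta_k$ such that
\begin{itemize}
\item[(1)] $0\le H(\x^k)-Z_k\le\omega(Z_k)/3$;
\item[(2)] $Z_{k+1}\le Z_k+\Delta_k$ and $|\Delta_k|\le8L\alpha_k\|\td^k\|$;
\item[(3)] $\omega(Z_k)\,\E_k\Delta_k\le-\delta^2\alpha_k\omega(Z_k)+C\alpha_k^2$ whenever $\x^k\in K$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\kappa:=2L/\delta\ge2$. An \emph{anchor} is a triple $(\bu,\theta,A)$ with $\bu\in K$ and $\theta>0$. It defines
\[
\Phi(\y):=H(\bu)+L\rho_A(\bu)+\frac{\delta}{\theta}\big(\|\y-\bu\|^2+\theta^2\big),
\]
and it is \emph{valid at} $\y$ if $\Phi(\y)<H(\y)$. Validity implies $\frac\delta\theta\|\y-\bu\|^2<2L\|\y-\bu\|$, and therefore
\begin{equation}\label{valid}
\|\y-\bu\|<\kappa\theta,\qquad H(\bu)\le\Phi(\y)<H(\y)\le H(\bu)+2L\kappa\theta.
\end{equation}

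\textit{Step 1: creating an anchor.} Let $\x\in X\cap K$ satisfy $\eta:=\omega(H(\x))>0$, and set
\[
\theta_i:=\frac{\eta}{8L\kappa}(3\kappa^2)^{-i},\qquad i=0,\dots,N.
\]
The $N+1$ intervals $(\theta_i/\kappa,3\kappa\theta_i]$ are disjoint. Hence one of them contains none of the $N$ numbers $\dist(\x,P_j)$. Let $\theta$ be the first such $\theta_i$, and let
\[
A:=\{j\mid\dist(\x,P_j)\le\theta/\kappa\}.
\]
This set is nonempty because $\x\in X$. Since $L\rho_A(\x)\le\delta\theta/2<\eta$, we get $F_A(\x)-\ell(\x)<H(\x)+\eta\le b$. So $A$ is not high, and it must be low.

Let $\y_A$ be a fixed minimizer of $F_A$ on $K$. From $F(\y_A)<a$ we get $\eta\le F(\x)-a<L\diam K$, so $\theta<\diam K$. Define
\[
\bu:=\x+\frac{\theta}{\diam K}(\y_A-\x)\in K.
\]
Then $\|\bu-\x\|\le\theta$. Since $F_A(\x)>a$, convexity and \eqref{delta} give $F_A(\bu)\le F_A(\x)-4\delta\theta$. Consequently
\[
\Phi(\x)\le F_A(\bu)-\ell(\bu)+2\delta\theta\le F_A(\x)-\ell(\x)-\delta\theta\le H(\x)-\delta\theta/2.
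\]
Thus the anchor is valid at $\x$. It depends on $\x$ in a Borel way.

\textit{Step 2: properties that persist.} Let $\y$ be any point at which this anchor is valid. For $j\notin A$ we have $\dist(\bu,P_j)>3\kappa\theta-\theta\ge2\kappa\theta$. By \eqref{valid}, $(\bu,A)$ is therefore compatible with $\y$. Also by \eqref{valid}, the numbers $H(\x)$, $H(\y)$ and $\Phi(\y)$ lie in an interval of length $2L\kappa\theta\le\eta/4$. As $\omega$ is $1$-Lipschitz, $\frac34\eta\le\omega(\Phi(\y))\le\frac54\eta$. Hence
\begin{equation}\label{persist}
H(\y)-\Phi(\y)\le\tfrac13\omega(\Phi(\y)),\qquad \omega(\Phi(\y))\le C_0\theta,\qquad C_0:=10L\kappa(3\kappa^2)^N.
\end{equation}

\textit{Step 3: the process.} Initially no anchor is held. At time $k$, keep the previous anchor if there is one and it is valid at $\x^k$. Otherwise discard it, and create one by Step 1 if $\x^k\in K$ and $\omega(H(\x^k))>0$. Let $G_k:=\min\{H,\Phi\}$ if an anchor is now held, and $G_k:=H$ if not. Define
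\[
Z_k:=G_k(\x^k),\qquad \Delta_k:=G_k(\x^{k+1})-G_k(\x^k).
\]
Claim (1) follows from \eqref{persist}. If an anchor is kept at time $k+1$, then $Z_{k+1}=G_k(\x^{k+1})$. Otherwise $Z_{k+1}\le H(\x^{k+1})=G_k(\x^{k+1})$. Moreover, $G_k$ is $4L$-Lipschitz, since $\|\nabla\Phi\|\le2\delta\kappa=4L$ wherever $\Phi<H$. With Lemma \ref{projlem}, this proves (2).

For (3), let $\x^k\in K$. If no anchor is held, then $\omega(Z_k)=0$ and there is nothing to prove. Otherwise put $r:=\|\x^k-\bu\|$. Validity and the Lipschitz bound on $\ell$ give
\[
F(\x^k)-F_A(\bu)>\frac\delta\theta(r^2+\theta^2)-\delta r\ge\frac{\delta\theta}{2}.
\]
Since $\Delta_k\le\Phi(\x^{k+1})-\Phi(\x^k)$, inequality \eqref{onestep} and the subgradient inequality yield
\[
\E_k\Delta_k\le\frac\delta\theta\Big(-2\alpha_k\big(F(\x^k)-F_A(\bu)\big)+9L^2\alpha_k^2\Big)\le-\delta^2\alpha_k+\frac{9L^2\alpha_k^2}{\theta}.
\]
Multiplying by $\omega(Z_k)$ and using \eqref{persist} proves (3) with $C=9L^2C_0$.
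\end{proof}

The first consequence is the summability that the classical argument lacks.

\begin{lemma}\label{levels}
Almost surely on the event $\{\x^k\in K\text{ for all }k\}$, the values $F(\x^k)$ converge to some $v\in\V$, and $\sum_k\alpha_k(v-F(\x^k))^+<\infty$.
\end{lemma}

\begin{proof}
Fix a band, take $\ell=0$, and let $\psi(t):=\int_{-\infty}^t\omega$. This function is nonnegative and nondecreasing, and its derivative is $1$-Lipschitz. Therefore $\psi(Z_{k+1})\le\psi(Z_k)+\omega(Z_k)\Delta_k+\Delta_k^2/2$. When $\x^k\in K$, Lemma \ref{key} gives
\[
\E_k\psi(Z_{k+1})\le\psi(Z_k)-\delta^2\alpha_k\omega(Z_k)+(C+32L^4)\alpha_k^2.
\]
Apply Lemma \ref{RS} to $\psi(Z_k)\ind_{k<T}$, where $T$ is the first $k$ with $\x^k\notin K$. Almost surely on $\{T=\infty\}$, the sequence $\psi(Z_k)$ converges and $\sum_k\alpha_k\omega(Z_k)<\infty$.

If the limit were strictly between $0$ and $\psi(b)$, then $Z_k$ would converge to a point of $(a,b)$, contradicting $\sum_k\alpha_k=\infty$. So $\limsup Z_k\le a$ or $\liminf Z_k\ge b$, and in both cases $\omega(Z_k)\to0$. By Lemma \ref{key}(1), $F(\x^k)-Z_k\to0$ and $\omega(F(\x^k))\le\frac43\omega(Z_k)$. Thus
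\begin{equation}\label{dich}
\Big(\limsup_kF(\x^k)\le a\ \text{ or }\ \liminf_kF(\x^k)\ge b\Big)\quad\text{and}\quad\sum_k\alpha_k\omega(F(\x^k))<\infty.
\end{equation}
Almost surely, \eqref{dich} holds at once for all bands with $a\in\mathbb Q$ and $b\in\mathbb Q\cup\V$. If $\liminf F(\x^k)<\limsup F(\x^k)$, one of these bands lies strictly between the two, which is impossible. So $F(\x^k)$ has a limit $v$. It belongs to $\V$, because every other real number lies in one of these bands. Finally, apply \eqref{dich} to a band $(a,v)$, for which $\omega(F(\x^k))=(v-F(\x^k))^+$ for large $k$.
\end{proof}

For monotone stepsizes there is also a pointwise bound.

\begin{lemma}\label{noreturn}
Let $\{\alpha_k\}$ be nonincreasing, and fix a band and a shift. There is a constant $C_1>0$ with the following property. Almost surely, if $\x^k\in K$ for all large $k$ and $H(\x^k)\to b$, then $H(\x^k)\ge b-C_1\alpha_k$ for all large $k$.
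\end{lemma}

\begin{proof}
Put $D_k:=b-Z_k$. Let $E_m$ be the event that $D_i\to0$ and that $\x^i\in K$ and $D_i\le(b-a)/2$ for all $i\ge m$. Lemma \ref{key}(1) gives $b-H(\x^k)\le D_k\le b-H(\x^k)+D_k^+/3$. Hence the event in the statement is contained in $\bigcup_mE_m$, and it suffices to bound $D_k$ on each $E_m$.

Let $\Lambda:=(C+256L^4)/\delta^2$. Fix $k\ge m$, and put $\beta:=\Lambda\alpha_k$ and $\chi(t):=\beta/\max\{t,\beta\}$. For $D\ge2\beta$ and all $\Delta\in\R$,
\[
\chi(D-\Delta)\le\chi(D)+\frac{\beta\Delta+4\Delta^2}{D^2}.
\]
For $t:=\Delta/D\le1/2$ this follows from $(1-t)^{-1}\le1+t+2t^2$, and for $t>1/2$ it follows from $\chi\le1$.

Let $T$ be the first $i\ge k$ with $\x^i\notin K$ or $D_i\notin[2\beta,(b-a)/2]$. For $k\le i<T$ we have $\omega(Z_i)=D_i$ and $D_{i+1}\ge D_i-\Delta_i$. Since $\chi$ is nonincreasing and $\alpha_i\le\alpha_k$, Lemma \ref{key} gives
\[
\E_i\chi(D_{i+1})\le\chi(D_i)+\frac{\alpha_i}{D_i^2}\big(-\delta^2\beta+(C+256L^4)\alpha_i\big)\le\chi(D_i).
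\]
So $\chi(D_{\min\{i,T\}})$, $i\ge k$, is a nonnegative supermartingale. On $E_m$ we have $T<\infty$ and $D_T<2\beta$, so $\chi(D_T)\ge1/2$. Optional stopping yields $\Prob_k(E_m)\le2\chi(D_k)$. In particular, $\Prob_k(E_m)\le1/2$ whenever $D_k\ge4\Lambda\alpha_k$.

By L\'evy's zero-one law, $\Prob_k(E_m)\to1$ almost surely on $E_m$. Hence $D_k<4\Lambda\alpha_k$ for all large $k$, and we may take $C_1=4\Lambda$.
\end{proof}

\section{Convergence of the methods}\label{S4}

\subsection{Convergence of the iterates}

\begin{theorem}\label{main}
Let $X$ be a finite union of closed convex sets, and let Assumption \ref{A1} hold. Almost surely on the event that $\{\x^k\}$ is bounded,
\begin{itemize}
\item[(1)] $\x^k$ converges to a point $\xb\in X$;
\item[(2)] $\sum_k\alpha_k|F(\x^k)-F(\xb)|<\infty$;
\item[(3)] $\xb$ minimizes $F+M_1\rho_{A(\xb)}$ on $\R^n$, where $M_1:=\limsup_k\E_k\|\td^k\|$. In particular, $\xb$ minimizes $F$ on the intersection of the pieces that contain it.
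\end{itemize}
\end{theorem}

\begin{proof}
It suffices to work on the event that all iterates lie in $K=B(0,R)$, for a positive integer $R$. Put $\xi^k:=\td^k-\bd^k$ and consider the series
\[
\sum_k\alpha_k\xi^k,\qquad\sum_k\alpha_k\langle\xi^k,\x^k\rangle,\qquad\sum_k\alpha_k\big(\|\td^k\|-\E_k\|\td^k\|\big),\qquad\sum_k\alpha_k^2\|\td^k\|^2.
\]
After their terms are multiplied by $\ind_{\x^k\in K}$, the first three are martingales bounded in $L^2$ and the last has finite mean. So all four converge almost surely on our event. Fix a path on which they converge and Lemma \ref{levels} holds, with $F(\x^k)\to v$.

For every pair $(\bu,A)$, even one that depends on the path, there is then a convergent series $\sum_k\epsilon_k$ such that
\begin{equation}\label{path}
\|\x^{k+1}-\bu\|^2\le\|\x^k-\bu\|^2-2\alpha_k\Big(F(\x^k)-F(\bu)-\rho_A(\bu)\E_k\|\td^k\|\Big)+\epsilon_k
\end{equation}
whenever \eqref{onestep} applies.

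Let $\xb$ be a cluster point, so that $F(\xb)=v$. Use \eqref{path} with $(\xb,A(\xb))$, and set $\epsilon_k':=\epsilon_k+2\alpha_k(v-F(\x^k))^+$. By Lemma \ref{levels}, $\sum_k\epsilon'_k$ converges. Whenever $\|\x^k-\xb\|\le r(\xb)$,
\begin{equation}\label{fejer}
\|\x^{k+1}-\xb\|^2\le\|\x^k-\xb\|^2-2\alpha_k(F(\x^k)-v)^++\epsilon'_k.
\end{equation}
Given $0<r\le r(\xb)$, choose $m$ such that $\|\x^m-\xb\|^2\le r^2/2$ and $|\sum_{i=m}^k\epsilon_i'|\le r^2/2$ for all $k\ge m$. By induction, \eqref{fejer} gives $\|\x^k-\xb\|\le r$ for all $k\ge m$. This proves (1). Summing \eqref{fejer} shows that $\sum_k\alpha_k(F(\x^k)-v)^+<\infty$, which together with Lemma \ref{levels} proves (2).

For large $k$, every piece containing $\x^{k+1}$ contains $\xb$. Thus \eqref{path} eventually holds with $A=A(\xb)$ for every $\bu$. If $F(\bu)+M_1\rho_A(\bu)<v$, summation would give $\|\x^k-\bu\|^2\to-\infty$. This proves (3).
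\end{proof}

\begin{corollary}\label{cor}
Let $X=S$.
\begin{itemize}
\item[(1)] With $\Gamma:=\Gamma(\xb)$, the limit in Theorem \ref{main} satisfies
\[
F(\xb)\le F(\bu)+M_1\|\bu_{\overline{\Gamma}}\|\qquad\text{for all }\bu\in\R^n.
\]
Thus $\xb$ minimizes $F$ on $S_\Gamma$, and it is a local minimizer of \eqref{P} if $\|\xb\|_0=s$.
\item[(2)] Suppose that $\{\x\in S\mid F(\x)<F(0)\}$ is bounded and $M(t)=O(1+t^2)$. Then the iterates are almost surely bounded, and hence almost surely convergent.
\end{itemize}
\end{corollary}

\begin{proof}
(1) Every piece containing $\xb$ contains $S_\Gamma$, so $\rho_{A(\xb)}(\bu)\le\|\bu_{\overline\Gamma}\|$. If $|\Gamma|=s$, then $S$ coincides with $S_\Gamma$ near $\xb$.

(2) Let $B(0,R)$ contain the given set, and put $V(\x):=\dist(\x,B(0,R))^2$. The gradient $\nabla V(\x)$ is $2$-Lipschitz, vanishes on the ball, and is a nonnegative multiple of $\x$. If $\x^k$ is outside the ball, then $\langle\bd^k,\x^k\rangle\ge F(\x^k)-F(0)\ge0$. Since $\|\x^{k+1}\|\le\|\z^k\|$, for some constant $C'$ we obtain
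\[
\E_kV(\x^{k+1})\le\E_kV(\z^k)\le V(\x^k)+\alpha_k^2M(\|\x^k\|)\le(1+C'\alpha_k^2)V(\x^k)+C'\alpha_k^2.
\]
Lemma \ref{RS} shows that $V(\x^k)$ is almost surely bounded.
\end{proof}

\subsection{Rates of convergence}

\begin{theorem}\label{rates}
In the setting of Theorem \ref{main}, let $\{\alpha_k\}$ be nonincreasing. Almost surely on bounded trajectories,
\[
(F(\xb)-F(\x^k))^+=O(\alpha_k).
\]
If $F$ is $\sigma$-strongly convex and $\alpha_k=\frac{2}{\sigma(k+1)}$, then also $\|\x^k-\xb\|^2=o(k^{-\lambda})$ for every $\lambda<1$. For PSM, this improves to $\|\x^k-\xb\|^2=O(1/k)$.
\end{theorem}

\begin{proof}
For the first claim, apply Lemma \ref{noreturn} with $K=B(0,R)$, $\ell=0$ and each $b\in\V$.

If $F$ is strongly convex, it has exactly one minimizer on each nonempty intersection of pieces. By Theorem \ref{main}(3), $\xb$ lies in a deterministic finite set. Fix $\bp$ in this set and a positive integer $m$. Let $T$ be the first $k\ge m$ with
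\[
\|\x^k-\bp\|>r(\bp)\quad\text{or}\quad F(\x^k)<F(\bp)-m\alpha_k.
\]
By the first claim, almost every bounded trajectory has $\xb=\bp$ and $T=\infty$ for some $\bp$ and $m$. Put $V_k:=\|\x^k-\bp\|^2\ind_{k<T}$ for $k\ge m$. Strong convexity gives $\langle\bd^k,\x^k-\bp\rangle\ge F(\x^k)-F(\bp)+\frac\sigma2\|\x^k-\bp\|^2$. By \eqref{onestep}, for some constant $C'$,
\[
\E_kV_{k+1}\le\frac{k-1}{k+1}V_k+\frac{C'}{(k+1)^2}.
\]
For $0\le\lambda<1$ we have $(k+1)^{\lambda-1}(k-1)\le k^\lambda$, so Lemma \ref{RS} shows that $k^\lambda V_k$ is almost surely bounded. Letting $\lambda$ increase to $1$ along a sequence proves the second claim. Multiplying instead by $k(k+1)$ and summing gives $\E V_k=O(1/k)$, which proves the claim for PSM.
\end{proof}

\subsection{Convergence to local minimizers}

From now on $X=S$. When $\|\xb\|_0<s$, the limit can be nonstationary, even though the penalty is exact.

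\begin{example}\label{trap}
Let $s\ge2$ and $n\ge2s$. Let $\bc\in\R^n$ have distinct entries, let $\one$ be the all-ones vector, and take
\[
F_\tau(\x)=\tfrac12\|\x-\bc\|^2+\tau|\langle\one,\x\rangle|.
\]
Suppose that $\|\td^k-\bd^k\|_\infty\le\nu$, where $\nu=0$ is allowed, and that $\tau>7\gamma$ with $\gamma:=\|\bc\|_\infty+\nu$. Let $\alpha_k=2/(k+1)$, or $\alpha_k=(k+2)^{-t}$ with $1/2<t\le1$. Start from $\x^1=0$ with $\bd^1=-\bc+\tau\one$. Then $\x^k\to0$, although $0$ minimizes $F_\tau$ on no $S_J$ with $|J|=s$.
\end{example}

To check this, write $\td^k=\x^k-\bc^k+\tau\varsigma_k\one$, where $\|\bc^k\|_\infty\le\gamma$, $\varsigma_k$ is the chosen subgradient of the absolute value, and $\varsigma_1=1$. We claim that
\[
\varsigma_k=(-1)^{k-1},\qquad \x^{k+1}=\alpha_k(\bc^k-\tau\varsigma_k\one)_{J_k}\quad\text{for some }|J_k|=s.
\]
This is clear for $k=1$. If it holds for $k-1$, all nonzero entries of $\x^k$ have sign $-\varsigma_{k-1}$, so $\varsigma_k=-\varsigma_{k-1}$. Both stepsize rules give $q_k:=(1-\alpha_k)\alpha_{k-1}/\alpha_k\in[\frac12,\frac32]$. For $i\in J_{k-1}$,
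\[
|z_i^k|=\alpha_k\big|q_kc_i^{k-1}+c_i^k+(q_k-1)\tau\varsigma_k\big|\le\alpha_k\big(\tfrac52\gamma+\tfrac12\tau\big)<\alpha_k(\tau-\gamma).
\]
For $i\notin J_{k-1}$, we have $|z_i^k|=\alpha_k|c_i^k-\tau\varsigma_k|\ge\alpha_k(\tau-\gamma)$. The whole support is thus replaced, and the claim follows.

Every $J$ with $|J|=s$ contains indices with $c_i>c_j$, and $\mathbf e_i-\mathbf e_j$ is a descent direction in $S_J$ at $0$. Equivalently, $0\notin\partial F_\tau(0)+N_S(0)$, where $N_S(0)=\bigcup_{|J|=s}S_{\overline J}$ is the Mordukhovich normal cone. The penalty is exact on each $S_J$, since the multiplier of $\langle\one,\x\rangle=0$ is the mean of $(c_i)_{i\in J}$ and has magnitude below $\tau$. Cycles of the rescaled iterates also underlie the unconstrained examples of \cite{LH,JLi}. Here the objective is strongly convex, and the trap comes from the projection.

We now show that noise with unbounded support generically removes such traps.

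\begin{ass}\label{A2}
For each $R$ there is $\pi_R>0$ such that, for every $k$ and every $\F_k$-measurable $\bq$, we have $\Prob_k(\|\td^k-\bq\|\le1)\ge\pi_R$ whenever $\|\x^k\|\le R$ and $\|\bq\|\le R$.
\end{ass}

Given any estimator satisfying Assumption \ref{A1}, one obtains Assumption \ref{A2} by adding independent $N(0,\varepsilon I)$ noise with any fixed $\varepsilon>0$. Indeed, by Markov's inequality, the original estimator lies in a ball depending only on $R$ with conditional probability at least $1/2$.

\begin{definition}
The function $F$ is nondegenerate if, for each $J$ with $|J|\le s$ and each minimizer $\bp$ of $F$ on $S_J$, there is $\mu>0$ such that
\[
F(\x)\ge F(\bp)+\mu\big(\|\x-\bp\|^2+\|\x_{\overline{\Gamma(\bp)}}\|\big)\qquad\text{for all }\x\in S_J\text{ near }\bp.
\]
\end{definition}

This combines quadratic growth with strict complementarity. Such conditions are known to be generic in convex optimization \cite{DL}, and we include a proof of the form we need.

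\begin{lemma}\label{generic}
For every convex $F$ and almost every $\bc\in\R^n$, the function $F^{\bc}:=F-\langle\bc,\cdot\rangle$ is nondegenerate.
\end{lemma}

\begin{proof}
Fix $J$ and let $F_J^*(\bc):=-\inf_{S_J}F^{\bc}$, a convex function of $\bc$. For $\x\in S_J$ and all $\bt$,
\begin{equation}\label{young}
F^{\bc}(\x)\ge\langle\bt,\x\rangle-F_J^*(\bc+\bt).
\end{equation}
If $\bp$ minimizes $F^{\bc}$ on $S_J$, then $\bp\in\partial F_J^*(\bc)$. The boundary of a convex set is null. By Alexandrov's theorem \cite{RW}, a convex function has a second-order expansion almost everywhere in the interior of its domain. So, outside a null set of $\bc$, there is $\Lambda>0$ with
\[
F_J^*(\bc+\bt)\le-F^{\bc}(\bp)+\langle\bt,\bp\rangle+\tfrac\Lambda2\|\bt\|^2\qquad\text{for small }\bt.
\]
Taking $\bt=(\x-\bp)/\Lambda$ in \eqref{young} gives $F^{\bc}(\x)\ge F^{\bc}(\bp)+\|\x-\bp\|^2/(2\Lambda)$ for $\x\in S_J$ near $\bp$. This suffices if $\Gamma(\bp)=J$.

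For $I\subsetneq J$, consider the Borel set $Q_I:=\{\bc\mid F_J^*(\bc)\le F_I^*(\bc)<\infty\}$. The function $F_I^*$ does not depend on $\bc_{J\setminus I}$, so the slices of $Q_I$ parallel to $S_{J\setminus I}$ are convex. By Fubini's theorem, almost every $\bc\in Q_I$ is interior to its slice. If $\Gamma(\bp)=I$, then $\bc\in Q_I$ and $F_I^*(\bc)=-F^{\bc}(\bp)$. Outside a null set, \eqref{young} therefore gives $F^{\bc}(\x)\ge F^{\bc}(\bp)+\langle\bt,\x\rangle$ for all $\bt\in S_{J\setminus I}$ of norm at most some $\mu>0$. Hence $F^{\bc}(\x)\ge F^{\bc}(\bp)+\mu\|\x_{\overline I}\|$ on $S_J$. Averaging the two growth bounds completes the proof.
\end{proof}

The last theorem plays an eventual lower bound on the objective values against the noise. This strategy appears in \cite{Sch} for unconstrained definable functions.

\begin{theorem}\label{local}
Let $X=S$, let Assumptions \ref{A1} and \ref{A2} hold, and let $F$ be nondegenerate. Suppose that one of the following holds:
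\begin{itemize}
\item[(a)] $\{\alpha_k\}$ is nonincreasing and $k\alpha_k\to\infty$, as for $\alpha_k=k^{-t}$ with $1/2<t<1$;
\item[(b)] $F$ is $\sigma$-strongly convex and $\alpha_k=\frac2{\sigma(k+1)}$.
\end{itemize}
Then almost every bounded trajectory converges to a strict local minimizer of \eqref{P}.
\end{theorem}

\begin{proof}
By nondegeneracy, local minimizers of \eqref{P} are strict, and $F$ has at most one minimizer on each $S_J$ with $|J|\le s$. By Corollary \ref{cor}, the limit lies in a deterministic finite subset of $S$. Fix a point $\bp$ of this set that is not a local minimizer. Put $v:=F(\bp)$, $\Gamma:=\Gamma(\bp)$ and $E:=\{\x^k\to\bp\}$. We must show that $\Prob(E)=0$.

\textit{Step 1: growth along the trajectory.} Let $\varphi(\x):=\|\x-\bp\|^2+\|\x_{\overline\Gamma}\|$. Take $K=B(\bp,r)$ with $r\le1/2$ and $2r\le|p_i|$ for all $i\in\Gamma$, so that $r\le r(\bp)$. After shrinking $r$, there is $\mu_0>0$ such that $F\ge v+\mu_0\varphi$ on $S_I\cap K$ whenever $|I|\le s$ and $\bp$ minimizes $F$ on $S_I$. On $K$, the function $\varphi$ is $2$-Lipschitz and at most $2r$.

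Let $L_0$ be a Lipschitz constant of $F$ on $K$, and choose $L\ge\sqrt n(L_0+1)$ in Section \ref{S3}. Take a band $(a,v)$ with its constant $\delta$, and set $\mu:=\min\{\mu_0,\delta/2\}$. We verify that $\ell:=\mu\varphi$ is a shift. Let $A$ be high, and let $S_I$ be the intersection of its pieces. Since $\rho_A(\x)\ge\max_{i\notin I}|x_i|$,
\[
F_A(\x)\ge F(\x)+(L_0+1)\|\x_{\overline I}\|.
\]
If $\Gamma\not\subseteq I$, then $\|\x_{\overline I}\|\ge r$ on $K$, and so $F_A\ge v+r\ge v+\ell$ on $K$. If $\Gamma\subseteq I$, then $F=F_A\ge v$ on $S_I\cap K$, so $\bp$ minimizes $F$ on $S_I$ by convexity. In this case $\x\in K$ implies $\x_I\in K$, and
\[
F_A(\x)\ge F(\x_I)+\|\x-\x_I\|\ge v+\ell(\x_I)+\|\x-\x_I\|\ge v+\ell(\x).
\]
So $\ell$ is a shift. By Lemma \ref{noreturn}, almost surely on $E$ and for all large $k$,
\begin{equation}\label{growth}
\x^k\in K\qquad\text{and}\qquad F(\x^k)-v\ge\mu\varphi(\x^k)-C_1\alpha_k.
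\end{equation}

\textit{Step 2: returns to the scale of the stepsize.} Put $C_2:=C_1+9L^2+1$. Call $k$ a \emph{return time} if \eqref{growth} holds and $F(\x^k)-v\le C_2\alpha_k$. Fix $m$, and let $T$ be the first $k\ge m$ that violates \eqref{growth} or is a return time. For $m\le k<T$,
\[
2(F(\x^k)-v)\ge\mu\|\x^k-\bp\|^2+(9L^2+1)\alpha_k.
\]
Let $\zeta:=\mu$ in case (a) and $\zeta:=\sigma$ in case (b). Apply \eqref{onestep} to $(\bp,A(\bp))$, using strong convexity in case (b), to get
\[
\E_k\|\x^{k+1}-\bp\|^2\le e^{-\zeta\alpha_k}\|\x^k-\bp\|^2-\alpha_k^2\qquad(m\le k<T).
\]
Put $W_k:=\exp(\zeta\sum_{i<k}\alpha_i)$. Lemma \ref{RS}, applied to $W_k\|\x^k-\bp\|^2\ind_{k<T}$, shows that $\sum_{m\le k<T}W_{k+1}\alpha_k^2<\infty$ almost surely. In both cases, $W_{k+1}/k^2$ and $k\alpha_k$ are bounded away from zero. Hence $T<\infty$ almost surely. Since $m$ is arbitrary, there are infinitely many return times almost surely on $E$.

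\textit{Step 3: escape.} At a return time,
\[
\|\x^k_{\overline\Gamma}\|\le C_3\alpha_k,\qquad F(\x^k_\Gamma)\le v+C_4\alpha_k,
\]
where $C_3:=(C_1+C_2)/\mu$ and $C_4:=C_2+LC_3$. As $\bp$ is not a local minimizer, there is $\bw\in S\cap K$ with $F(\bw)<v$. The choice of $r$ ensures that $\Gamma\subseteq\Gamma(\bw)$. Choose $\lambda$ with $\lambda(v-F(\bw))=C_1+C_4+2L+1$. At a return time with $\lambda\alpha_k\le1$, the point
\[
\y^k:=\x^k_\Gamma+\lambda\alpha_k(\bw-\x^k_\Gamma)
\]
lies in $S\cap K$, and convexity gives $F(\y^k)\le v-(C_1+2L+1)\alpha_k$.

The vector $\bq^k:=(\x^k-\y^k)/\alpha_k$ has norm at most $C_3+\lambda$. By Assumption \ref{A2}, the event $\|\td^k-\bq^k\|\le1$ has conditional probability bounded away from zero at these times. By Step 2 and the conditional Borel--Cantelli lemma, it occurs at infinitely many return times almost surely on $E$.

When it occurs, $\|\z^k-\y^k\|\le\alpha_k$. Since $\y^k\in S$, it follows that $\|\x^{k+1}-\y^k\|\le2\alpha_k$. Then either $\x^{k+1}\notin K$, or
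\[
F(\x^{k+1})\le v-(C_1+1)\alpha_k<v-C_1\alpha_{k+1}.
\]
Thus \eqref{growth} fails infinitely often almost surely on $E$. By Step 1, $\Prob(E)=0$.
\end{proof}

\section{Conclusion}\label{S5}

The classical convergence theorem for subgradient iterates extends from convex sets to bounded trajectories on finite unions of convex sets, and in particular to the exact penalized cardinality-constrained problem. The limit minimizes the objective on its own support. It may still be nonstationary, but Gaussian noise generically makes it a strict local minimizer.

Two questions remain. Our constants depend on the instance and grow very quickly with the number of pieces, and we do not know their correct order for $S$. We also do not know whether the hypothesis in Corollary \ref{cor}(2) on the sublevel set can be weakened to the existence of a minimizer on every $S_J$.

\begin{thebibliography}{99}
\small

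\bibitem{AIS} Ya.~I. Alber, A.~N. Iusem, M.~V. Solodov, On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, Mathematical Programming 81 (1998) 23--35.

\bibitem{CL} R. Correa, C. Lemar\'echal, Convergence of some algorithms for convex minimization, Mathematical Programming 62 (1993) 261--275.

\bibitem{DS} S. Damadi, J. Shen, Convergence of the mini-batch SIHT algorithm, arXiv:2209.14536 (2022).

\bibitem{DD} D. Davis, D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, SIAM Journal on Optimization 29 (2019) 207--239.

\bibitem{DDKL} D. Davis, D. Drusvyatskiy, S. Kakade, J.~D. Lee, Stochastic subgradient method converges on tame functions, Foundations of Computational Mathematics 20 (2020) 119--154.

\bibitem{DL} D. Drusvyatskiy, A.~S. Lewis, Generic nondegeneracy in convex optimization, Proceedings of the American Mathematical Society 139 (2011) 2519--2527.

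\bibitem{LS} L. Lai, M. Song, On the diameter of subgradient sequences in o-minimal structures, arXiv:2511.06868 (2025).

\bibitem{JLi} J. Li, Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions, arXiv:2610.11298 (2026).

\bibitem{LH} S. Li, J. Hu, Stochastic subgradient descent at sharply repulsive points: A bounded noise counterexample and Gaussian noise avoidance, arXiv:2610.07777 (2026).

\bibitem{LLS} D. Liu, S. Li, Y. Shen, One-bit compressive sensing with projected subgradient method under sparsity constraints, IEEE Transactions on Information Theory 65 (2019) 6650--6663.

\bibitem{NNW} N. Nguyen, D. Needell, T. Woolf, Linear convergence of stochastic iterative greedy algorithms with sparse constraints, IEEE Transactions on Information Theory 63 (2017) 6869--6895.

\bibitem{PXXT} L. Pan, H. Xie, X. Xiu, J. Tao, New bounds for exact penalized cardinality-constrained optimization with pseudonormality conditions, arXiv:2605.16687 (2026).

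\bibitem{RZ} R. R\'ios-Zertuche, Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions, Mathematics of Operations Research 47 (2022) 3184--3206.

\bibitem{RS} H. Robbins, D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in: Optimizing Methods in Statistics, Academic Press, 1971, pp. 233--257.

\bibitem{RW} R.~T. Rockafellar, R.~J.-B. Wets, Variational Analysis, Springer, 1998.

\bibitem{Sch} S. Schechtman, Stochastic subgradient descent on a generic definable function converges to a minimizer, arXiv:2109.02455 (2021).

\bibitem{Tam} M.~K. Tam, Algorithms based on unions of nonexpansive maps, Optimization Letters 12 (2018) 1019--1027.

\bibitem{Wil} D. Williams, Probability with Martingales, Cambridge University Press, 1991.

\bibitem{ZYF} P. Zhou, X. Yuan, J. Feng, Efficient stochastic gradient hard thresholding, Advances in Neural Information Processing Systems 31 (2018).

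\end{thebibliography}

\end{document}
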